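# THE PRICE OF PROJECTION: HOW FAR A CONVEX CONSTRAINT CAN LOWER THE ESCAPE EXPONENT OF A STOCHASTIC GRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

Let $f$ be strongly convex on $R^r$, with Lipschitz gradient and condition number $\kappa$, and let $G$ be closed and convex. For the algorithm $X_{n+1}=\Pi_G(X_n+\varepsilon(\xi_n-\nabla f(X_n)))$, large deviations theory assigns an exponent to the escape from the set where $f$ is within $h$ of its minimum over $G$. Escape along $\partial G$ can be cheaper than any escape of the unconstrained algorithm, and we ask by what factor. For the quadratic (Gaussian) action functional, the worst factor over all $f$, $G$, $h$, noise covariances and dimensions is $\frac14\log\kappa+O(\log\log\kappa)$. In dimension $r$, the worst factor over all $\kappa$ lies between $r$ and $Cr^{47}$. For quadratic $f$ the two answers are $\frac1{2\pi}\log\kappa+O(1)$ and exactly $r$. The results carry over to bounded, possibly correlated, non-degenerate additive noise in the limit where the gradient is small relative to the noise. Without that limit the factor can be infinite.

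*AMS Subject Classification.* Primary 62L20; Secondary 60F10.

*Key words:* Projected stochastic gradient, large deviations, escape times, convex gradient flows.

## 1. Introduction.

Let $\Pi_G$ be the Euclidean projection onto a closed convex set $G$, let $\Theta$ minimize $f$ over $G$, and consider

$$X^\varepsilon_{n+1}=\Pi_G\big(X^\varepsilon_n+\varepsilon(\xi_n-\nabla f(X^\varepsilon_n))\big).\tag{1.1}$$

Let $\tau^\varepsilon$ be the escape time from $\{x\in G:f(x)<f(\Theta)+h\}$. Kushner and Dupuis (1986), with details in Dupuis and Kushner (1987), showed that

$$\lim_\varepsilon\varepsilon\log E\tau^\varepsilon=S_G,\tag{1.2}$$

where $S_G$ is the least action defined in (2.3) below. Their theorem covers compact $G$ given by finitely many $C^1$ inequalities, and bounded non-degenerate noise of Markov or moving average type. It requires a continuity condition, which holds if $S_G$ is right continuous in $h$. They also observed that the cheapest escape typically runs along $\partial G$.

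How much cheaper can the boundary make the escape? Write $S$ for the exponent when $G=R^r$, and call $P=\sup_G S/S_G$ the *price of projection*. Projection never increases the distance to $\Theta$, yet the price can exceed 1. For example, let $f=(x_1^2+\kappa x_2^2)/2$ with $\kappa$ large, and let Gaussian noise act along the diagonal. The coordinates respond on different time scales, so a burst of noise is used by only one of them. A thin constraint set along the diagonal ties them together and nearly halves the exponent.

For isotropic Gaussian noise the exponent is proportional to $h$ (Freidlin and Wentzell, 1984). Comparison with that case bounds $P$ by the condition number of the noise covariance. We know of no other general bound, and this one is lost as the noise becomes degenerate. The bounds below do not depend on the covariance.

There is recent large deviations work on the unconstrained algorithm (Ibayashi and Imaizumi, 2021; Bajovic, Jakovetic and Kar, 2022; Azizian et al., 2024, 2025). For quadratic $f$, the second of these papers exhibits the interplay of noise direction and curvature. The closest analogue of our results concerns the length of gradient curves. Gupta, Balakrishnan and Ramdas (2021) show that its worst normalized square has order $\min(r,\log\kappa)$ for quadratics. Their bounds for general objectives are a power of $\kappa$ or, following Manselli and Pucci (1991), $e^{O(r\log r)}$. For the price, we obtain a logarithmic bound in $\kappa$ and a polynomial bound in $r$ for every smooth strongly convex $f$.

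Section 2 fixes the assumptions and Section 3 states the results. The proofs occupy Sections 4 to 6.

## 2. Assumptions.

Suppose that $f$ is $m$-strongly convex and that $\nabla f$ is $M$-Lipschitz. Set $\kappa=M/m$, and normalize so that $\min_{R^r}f=f(0)=0$. Then $|\nabla f|^2\le2Mf$. If $x(\cdot)$ is Lipschitz and $p=\nabla f(x(\cdot))$, then almost everywhere

$$\dot p\cdot\dot x\ge m|\dot x|^2,\qquad \dot p\cdot\dot x\ge|\dot p|^2/M.\tag{2.1}$$

The second inequality is the cocoercivity of $\nabla f$ (Baillon and Haddad, 1977).

The set $G$ is closed and convex with nonempty interior. It need not contain $0$. Let $\Pi_G(x,v)$ be the projection of $v$ onto the tangent cone of $G$ at $x$. For locally integrable $v(\cdot)$, the equation

$$\dot\phi=\Pi_G(\phi,v-\nabla f(\phi)),\qquad\phi(0)=\Theta,\tag{2.2}$$

has a unique solution (Brézis, 1973). Suppose that $H(\alpha)=\lim_n n^{-1}\log E\exp\big(\alpha\cdot\sum_1^n\xi_j\big)$ exists, and let $L$ be its convex dual. Define

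$$S_G=\inf\Big\{\int_0^TL(v(t))\,dt:\ T<\infty,\ f(\phi(T))\ge f(\Theta)+h\Big\}.\tag{2.3}$$

This is (3.4) of Kushner and Dupuis (1986), written as a control problem.

Theorems 1 to 4 concern the *quadratic action*

$$H(\alpha)=\tfrac12\alpha\cdot Q\alpha,\qquad L(v)=\tfrac12\inf\{|u|^2:Q^{1/2}u=v\},\tag{2.4}$$

where $Q\ne0$ is positive semidefinite, with largest eigenvalue $\lambda$. Theorem 5 connects (2.4) with bounded noise. The letter $C$ and the symbol $O(\cdot)$ involve only absolute constants.

## 3. Main results.

**THEOREM 1.** *Assume (2.4).*

*(a) For every $G$, $S_G\ge2h/\lambda$. This value is approached by rectangular boxes centered at $0$. Hence $P=\lambda S/(2h)$.*

*(b) For $0<\delta\le1$ there are a half-space $G\subset R^{r+1}$ and an objective on $R^{r+1}$, with condition number $\kappa/\delta^4$ and quadratic if $f$ is, with the following property. For the covariance $Q\oplus0$ and every $h$, $S$ is unchanged and $S_G\le(1+\delta^2)^2\,2h/\lambda$.*

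Let $P(r,\kappa)$ be the supremum of $P$ over all $Q$, all $h>0$, and all $f$ on $R^r$ with condition number at most $\kappa$.

**THEOREM 2.** *Assume (2.4). For all $r$, $\kappa$ and $0<y<1$,*

$$P(r,\kappa)\le\frac{(1+\sqrt{\kappa y})^2}{4(1-y)}\log\frac1y.\tag{3.1}$$

*Moreover, as $\kappa\to\infty$,*

$$\sup_rP(r,\kappa)=\tfrac14\log\kappa+O(\log\log\kappa).\tag{3.2}$$

**THEOREM 3.** *Assume (2.4). Then $r\le\sup_\kappa P(r,\kappa)\le Cr^{47}$.*

**THEOREM 4.** *Assume (2.4). Let $f$ be quadratic, with Hessian eigenvalues $a_i$, and set $\Gamma_{ij}=2\sqrt{a_ia_j}/(a_i+a_j)$. Then*

$$\max_QP=\Big(\min_\mu\ \mu\cdot\Gamma\mu\Big)^{-1},\tag{3.3}$$

*where $\mu$ ranges over probability vectors. If $P_2(r,\kappa)$ is defined like $P(r,\kappa)$ but with $f$ quadratic, then for $\kappa>1$,*

$$\Big(\frac1r+\frac{2\pi}{\log\kappa}\Big)^{-1}\le P_2(r,\kappa)\le\min\Big(r,\ \frac{\log\kappa}{2\pi}+C\Big).\tag{3.4}$$

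*Remarks.* For large $\kappa$ and unrestricted dimension, the worst price for general $f$ exceeds that for quadratics by a factor tending to $\pi/2$. By Theorem 1(b) with $\delta^2=1/\log\kappa$, a single linear constraint attains both leading terms. The noise path that proves (3.1) depends on $f$ only through $m$ and $M$.

Since $S=2hP/\lambda$, the theorems also describe the unconstrained problem. For every $f$, the largest eigenvalue of $Q$ alone determines $S$ within a factor $O(\min(1+\log\kappa,\,r^{47}))$.

The exponent 47 has not been optimized. We do not know whether the lower bound $r$ in Theorem 3 is the true value.

*Bounded noise.* Suppose now that

$$H(\alpha)=\tfrac12\alpha\cdot Q\alpha+o(|\alpha|^2)\ \text{ as }\alpha\to0,\qquad Q\text{ positive definite}.\tag{3.5}$$

This holds for centered bounded i.i.d. sequences and for centered functions of finite ergodic Markov chains, when the asymptotic covariance $Q$ is nonsingular. Let $S_G^\gamma$ be (2.3) for this noise, the objective $\gamma f$ and the level $\gamma h$. Let $S_G$ still refer to (2.4).

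**THEOREM 5.** *Under (3.5), $S^\gamma_G/\gamma\to S_G$ as $\gamma\downarrow0$, for every $G$, including $R^r$. Also, $P(r,\kappa)$ and $P_2(r,\kappa)$ are unchanged if $Q$ is required to be positive definite.*

Thus, whenever (1.2) applies, $S/S_G$ is the limiting ratio of the logarithms of the two mean escape times, as $\varepsilon\to0$ and then $\gamma\to0$. The lower bounds are approached with $\xi_n=Q^{1/2}\zeta_n$, where $\zeta_n$ consists of independent random signs.

The limit in $\gamma$ cannot be omitted. Let $2f=\delta x_1^2+\delta^{-1}(|x_1|-1)_+^2+x_2^2$ with $\delta$ small, let $h=1/10$, and let the $\xi_n$ be i.i.d. uniform on the four points $(\pm1,\pm\delta)$. Unconstrained paths stay in $\{|x_1|\le1+\delta,\ |x_2|\le\delta\}$, where $f<h$, so their exponent is infinite. In a thin rectangle along the diagonal, the constant control $v=(3/4,0)$ reaches level $h$ at finite cost.

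## 4. Proofs of Theorems 1 and 2.

Scaling $Q$, we take $\lambda=1$. Let $q$ be a unit eigenvector for $\lambda$. For scalar $u$, the control $v=uq$ costs $u^2/2$ per unit time.

*Proof of Theorem 1.* (a) A projection onto a closed convex cone is orthogonal to its residual. So (2.2) gives $\dot\phi\cdot(v-\nabla f-\dot\phi)=0$, and

$$\frac d{dt}f(\phi)=v\cdot\dot\phi-|\dot\phi|^2\le|v|^2/4\le L(v)/2.$$

Hence $S_G\ge2h$.

For the converse, let $f_0(y)=f(yq)$ and consider $\dot y=u-f_0'(y)$. Move from $0$ to a small positive $y$ at negligible cost, and then use $u=2f_0'(y)$. This passes level $h$ at a cost arbitrarily close to $2h$. Use the same function $u(t)$ in a box that is long in the direction $q$ and thin in the other directions. The equation for $y=q\cdot\phi$ changes by a term that vanishes uniformly with the thickness. By Gronwall's inequality, level $h$ is still reached.

(b) Take the objective $f(x)+Mz^2/(2\delta^4)$ and $G=\{(x,z):z\ge\delta\,q\cdot x\}$. Without the constraint, $z$ stays at $0$, so $S$ is unchanged.

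With the constraint, prescribe an increasing $y=q\cdot x$ starting at $0$, set $z=\delta y$, and let the other components of $x$ follow $-\nabla f$. This solves (2.2), with reaction $(\dot z+Mz/\delta^4)(-\delta q,1)$ along the inward normal, if

$$u=(1+\delta^2)\dot y+q\cdot\nabla f+My/\delta^2.$$

Since $\dot f\le\sqrt{2Mf}\,\dot y$, we have $f\le My^2/2$ and $|\nabla f|\le My$. Thus $|u|\le(1+\delta^2)(\dot y+My/\delta^2)$. After a start of negligible cost, take $\dot y=My/\delta^2$. The remaining cost is at most $2(1+\delta^2)^2\cdot My^2/(2\delta^2)$, and the objective is at least $My^2/(2\delta^2)$. ∎

The upper bounds on $P$ now reduce to finding cheap controls for

$$\dot x=uq-\nabla f(x),\qquad x\text{ starting at }0.\tag{4.1}$$

*Proof of Theorem 2: the upper bound.* We use a time-weighted energy, in the spirit of the regularizing estimates of Brézis (1973). For $t<0$ and a constant $K>0$, define

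$$z=e^{2mt},\qquad\tau=\frac{1-z}{2m},\qquad u=\sqrt{Kz/\tau}.$$

Then $\dot\tau=2m\tau-1$ and $2\tau\dot u=u$. By (2.1),

$$\frac d{dt}\big(\tau|\dot x|^2\big)\le(2m\tau-1)|\dot x|^2+u\,q\cdot\dot x-2m\tau|\dot x|^2=\frac d{dt}f(x).$$

Start (4.1) when $z=z_0$. Then $\tau|\dot x|^2\le f(x)+Kz_0$ thereafter. Since $u\le|\dot x|+\sqrt{2Mf}$, at the time when $z=1-y$ we have

$$\sqrt{K(1-y)}\le\sqrt{f+Kz_0}+\sqrt{\kappa yf}.$$

If $K(1-y)>h(1+\sqrt{\kappa y})^2$ and $z_0$ is small, this forces $f>h$. The cost is at most $\frac K2\log(1/y)$, which proves (3.1). The choice $y=1/(\kappa\log^2\kappa)$ gives the upper half of (3.2).

*The lower bound.* We use a smoothed weighted $\ell_1$ norm. For large $\Lambda$, set

$$r=\lceil\Lambda^2\rceil,\quad q_i=r^{-1/2},\quad c_i=q_ie^{i\Lambda/r},\quad B=re^{2\Lambda},\quad Q=qq',\quad h=1.$$

Define

$$f(x)=\frac{|x|^2}{2r^2}+\sum_{i=1}^r\int_0^{|x_i|}\min(Bs,c_i)\,ds,\qquad\Psi(x)=\sum_{i=1}^rc_i\,(|x_i|-c_i/B)_+.$$

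The condition number is $1+r^3e^{2\Lambda}$. We have $\sum c_i^2\le e^{2\Lambda}$ and $|x|\le r^{-1}+\sqrt r\,\Psi$. Hence

$$f\le\Psi+\frac1{2r}+\frac1{r^4}+\frac{\Psi^2}r,$$

and so $f\ge1$ implies $\Psi\ge1-3/r$.

Along any solution of (4.1),

$$\dot\Psi\le\sum_ic_i(q_i|u|-c_i)_+=\frac{u^2}r\sum_i\chi\Big(\frac{i\Lambda}r-\log|u|\Big),\qquad\chi(t)=e^t(1-e^t)_+.$$

The function $\chi$ is unimodal, with integral $1/2$ and maximum $1/4$. So the last sum is at most $r/(2\Lambda)+1/4$. It follows that

$$P=\frac S2\ge\frac{1-3/r}{2/\Lambda+1/r}=\frac\Lambda2-O(1).$$

Taking $\Lambda=\frac12\log\kappa-3\log\log\kappa$ makes the condition number at most $\kappa$ for large $\kappa$, and completes (3.2). ∎

## 5. The Bound in Terms of the Dimension.

The lower bound of Theorem 3 follows from (3.4). For the upper bound we suppose that no cheap control escapes. We then find long, nearly straight pieces of trajectory. After branching from the middle of such a piece, convexity forces later gradients to be nearly orthogonal to it. Repeating this produces $r+1$ linearly independent vectors in $R^r$.

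### Notation and three moves

Rescaling $f$, $u$ and time, take $h=1$. Let $E=\{f\le1\}$ and $N=r+1$. Call $\int u^2dt$ the *energy* of a control in (4.1).

Suppose, for a contradiction, that no control of energy at most $W=C_0N^{47}$ reaches level 1, where $C_0$ is a large absolute constant. Every path below is stopped if its total energy reaches $W$, so it lies in $E$. The estimates apply to stopped paths too, and they show that this never happens.

We use only positive nondecreasing $u$, called the *force*. To a *state* $(x,u)$ attach

$$g=\nabla f(x)/u,\qquad w=q-g,\qquad\theta=|w|^2,\qquad J=g\cdot w.$$

*Durations* are measured in the variable $s$ given by $ds=u\,dt$. Then $dx/ds=w$, $df/ds=uJ$, and the energy is $\int u\,ds$.

Convexity gives

$$g\cdot(y-x)\le\frac{f(y)-f(x)}u\le\frac1u,\qquad y\in E.\tag{5.1}$$

For any two states, one marked by a subscript 0, expanding the squares gives

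$$g_0\cdot w=J+\tfrac12(\theta-\theta_0)+\tfrac12|w-w_0|^2.\tag{5.2}$$

On a path with initial force $u_0$, the second mean value theorem gives

$$\int J\,ds=\int u^{-1}df\ge-1/u_0.\tag{5.3}$$

Integrating (5.2) and using (5.1) and (5.3), we find that a path from $(x_0,u_0)$ on which $\theta\ge\theta_0+b$, where $b>0$, has

$$\text{duration}\le4/(bu_0).\tag{5.4}$$

Our paths are built from three moves.

A *raise* increases $u$ instantaneously. As a function of $1/u$, $\theta$ is convex and equals 1 at $0$. So a raise preserves $\theta<1$. Since $\partial\theta/\partial u=2J/u$, a raise from a state with $J\ge0$ does not decrease $\theta$.

A *hold* keeps $u$ constant. By (2.1), $\theta$ then decreases at least as fast as $e^{-2mt}$.

A *cruise* at level $\theta_1<1$ starts from a state with $\theta<\theta_1$ and uses the feedback

$$u=\frac{q\cdot p+\sqrt\Delta}{1-\theta_1},\qquad p=\nabla f(x),\qquad\Delta=(q\cdot p)^2-(1-\theta_1)|p|^2.$$

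This is the larger root of $|uq-p|^2=\theta_1u^2$.

**LEMMA 1.** *A cruise begins with a raise and is defined for all time. Along it, $\theta=\theta_1$, $J>0$, and $u$ is nondecreasing.*

*Proof.* The old force lies strictly between the two roots. So initially $\Delta>0$ and $q\cdot p>0$, and the force goes up. Put $b=1-\theta_1$. By (2.1),

$$\dot\Delta=2(b\dot x-\sqrt\Delta\,q)\cdot\dot p\ge\frac{2b|\dot p|^2}M-2\sqrt\Delta\,|\dot p|\ge-\frac{M\Delta}{2b}.$$

Thus $\Delta$ stays positive, and so does $q\cdot p$. The feedback is locally Lipschitz there and has linear growth, so the solution is global. Direct computation gives $J=\sqrt\Delta/u$. Differentiating $|\dot x|^2=\theta_1u^2$ gives $uJ\dot u=\dot p\cdot\dot x\ge0$. ∎

All our states therefore have $|w|\le1$ and $|g|\le2$.

### Straight pieces

Let $c$ be a small absolute constant. The constants $C$ and $O(\cdot)$ below do not depend on it. Set

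$$a=c^2N^{-4},\qquad d=(ca/N)^2,\qquad\eta=cd/N,\qquad K=34\eta^{-4}.\tag{5.5}$$

Call a state *steady* if, for some $\rho\ge1/(\eta^2u)$, both points $x\pm\rho w$ are within $\eta\rho$ of $E$.

**LEMMA 2.** *(a) A hold of energy $K$ passes through a steady state.*

*(b) Let $0<\delta<1$, and let a cruise on $[0,l]$ have energy $3\delta^{-2}$. Then for some $s<l$,*

$$\int_s^l\Big(J+\tfrac12|w-w(s)|^2\Big)\le\delta(l-s),\qquad u(l)(l-s)\ge1/\delta.\tag{5.6}$$

*Proof.* (a) Divide the hold into $n=\lceil16\eta^{-2}\rceil$ pieces of equal duration $2\rho$. Then $u\rho\ge\eta^{-2}$. On some piece $[s_0,s_2]$, with midpoint $s_1$, $\theta$ falls by at most $1/n$. For $s$ in this piece, the first inequality of (5.1) reads $\int_s^{s_2}g(s)\cdot w\le\int_s^{s_2}J$. By (5.2),

$$\int_s^{s_2}|w-w(s)|^2\le(s_2-s)/n.$$

Using this for $s=s_0$ and $s=s_1$, we get $|w(s_1)-w(s_0)|\le(1+\sqrt2)/\sqrt n$. By the Schwarz inequality, the points $x(s_1)\pm\rho w(s_1)$ are within $4\rho/\sqrt n\le\eta\rho$ of the ends of the piece. So the state at $s_1$ is steady.

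(b) By (5.2), the integrand in (5.6) equals $g(s)\cdot w$. It is at most $\sqrt{\theta(1-\theta)}\le1/2$, because $|g|^2+2J+\theta=1$. Call $s$ bad if the first inequality of (5.6) fails. Let $F(s)=f(x(s))$, which increases within $[0,1]$. For bad $s=l-R$, (5.1) gives

$$F(l-\delta R)-F(l-R)\ge u(s)\,\delta R/2.$$

By Fubini's theorem, the energy spent at bad times is at most

$$\frac2\delta\int_0^l\big[F(l-\delta R)-F(l-R)\big]\frac{dR}R\le\frac2\delta\log\frac1\delta\le2\delta^{-2}.$$

The other times form a closed set carrying energy at least $\delta^{-2}$. Since $u$ is nondecreasing, the first of them satisfies (5.6). ∎

Fix a steady state, marked by $*$. Call a path from it *admissible* if $\theta\ge\theta_*+d$ after the initial instant.

**LEMMA 3.** *Every state on an admissible path satisfies*

$$|(w-w_*)\cdot w_*|\le10\eta,\qquad|w-w_*|^2=\theta-\theta_*+O(\eta).$$

*Proof.* Let $\rho$ be as in the definition of steadiness. By (5.4), the duration is at most $4/(du_*)\le\eta\rho$. So $x\pm\rho w_*$ are within $2\eta\rho$ of $E$, and (5.1) gives $|g\cdot w_*|\le5\eta$. The same holds for $g_*$. Since $w-w_*=g_*-g$, the first claim follows, and it implies the second. ∎

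### Passing to the next steady state

**LEMMA 4.** *If $\theta_*\le1/2$, there is an admissible path of energy at most $CN^2K$ to a steady state with $\theta_*+d\le\theta\le\theta_*+1/(4N)$.*

*Proof.* We perform up to $N$ rounds, the first starting from the given state.

In round $i$, cruise at level $\theta_*+a$ as in Lemma 2(b), with $\delta=a^2$. The energy is $3a^{-4}\le K$. With $s$ and $l$ from (5.6), put

$$\rho_i=(l-s)/3,\qquad z_i=w(s)-w_*,\qquad u_i=K/(a\rho_i).$$

For each $k=0,1,2$, form a branch as follows. Leave the cruise at $s_k=s+k\rho_i$, raise the force to $u_i$, and hold until $\theta=\theta_*+d$. This is indeed a raise, since $u(s_k)\rho_i\le K$. As $J>0$ on the cruise, the branch is admissible. Call its endpoint $y_i^k$. The next round starts from $(y_i^1,u_i)$.

*The holds are short.* Let the initial part of a hold, on which $\theta>\theta_*+1/(4N)$, have duration $\ell$ and endpoint $y$. Compare it with the state at the end of the cruise. By (5.2) and (5.3),

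$$g(l)\cdot(y-x(s_k))\ge\frac\ell{16N}-\frac1{u_i}.$$

On the other hand, $g(l)\cdot(y-x(l))\le1/u(l)\le3a^2\rho_i$. Also, by (5.2), (5.6) and Lemma 3,

$$g(l)\cdot(x(l)-x(s_k))=\int_{s_k}^l\Big(J+\tfrac12|w-w(l)|^2\Big)\le Ca\rho_i.$$

Hence $\ell\le CNa\rho_i$, and this part uses energy at most $CNK$.

If the rest of any hold accumulates energy $K$, Lemma 2(a) supplies the required steady state, within the stated energy. Suppose that this never happens in the $N$ rounds. Then each hold has duration $O(Na\rho_i)$. By (5.6), $x(s_k)=x(s)+k\rho_iw(s)+O(a\rho_i)$. Therefore

$$v_i^\pm:=y_i^{1\pm1}-y_i^1=\pm\rho_i(w_*+z_i)+O(Na\rho_i).\tag{5.7}$$

*The $z_i$ are nearly orthogonal.* At the end of each branch, $|g-g_*|=O(\sqrt d)$ by Lemma 3. Apply (5.1) at $y_i^{1\pm1}$, with $y=y_i^1$. This gives

$$g_*\cdot v_i^\pm\ge-C\sqrt d\,\rho_i.\tag{5.8}$$

By (5.4), the cruise of round $i+1$ has duration at most $8/(au_i)=8\rho_i/K$. In particular $\rho_{i+1}\le3\rho_i/K$. So all later rounds remain within $C\rho_i/K$ of $y_i^1$.

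For $j>i$, the state defining $z_j$ has $g=g_*-z_j$ and force at least $u_i$. Apply (5.1) there, with $y=y_i^{1\pm1}$. This gives

$$(g_*-z_j)\cdot v_i^\pm\le C\rho_i/K.\tag{5.9}$$

By (5.8) and (5.9), $z_j\cdot v_i^\pm\ge-C\sqrt d\,\rho_i$ for both signs. Lemma 3 gives $|z_j\cdot w_*|\le10\eta$ and $|z_j|^2=a+O(\eta)$. With (5.7), we obtain

$$|z_i\cdot z_j|\le C\big(\sqrt d+Na^{3/2}+\eta\big)\le Cca/N.$$

For small $c$, the Gram matrix of $z_1,\dots,z_N$ is strictly diagonally dominant. This is impossible for $r+1$ vectors in $R^r$. ∎

*Completion of the proof of Theorem 3.* Starting at $0$, hold until $|w|=\eta$. If the force is small enough, the energy is at most 1. The resulting state is steady, since $x\in E$.

Apply Lemma 4 $N$ times. We get steady states $1,\dots,N$ with $d\le\theta_j-\theta_{j-1}\le1/(4N)$, where $\theta_0=\eta^2$. All the $\theta_j$ are below $1/2$, as the lemma requires. For $j<k$, the path from state $j$ to state $k$ is admissible for state $j$. By Lemma 3,

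$$|w_j\cdot w_k-\theta_{\min(j,k)}|\le10\eta,\qquad1\le j,k\le N.$$

For any $\alpha\in R^N$,

$$\sum_{j,k}\alpha_j\alpha_k\theta_{\min(j,k)}\ge d\sum_j\Big(\sum_{k\ge j}\alpha_k\Big)^2\ge\frac d4|\alpha|^2.$$

The error matrix has norm at most $10N\eta=10cd<d/4$. So $w_1,\dots,w_N$ are linearly independent, which is impossible.

Every path used has energy at most $CN^3K$, and $K=34c^{-28}N^{44}$ by (5.5). This energy is less than $W$ when $C_0$ is large. Our supposition is therefore false, and $P\le W/4$. ∎

## 6. Quadratic Objectives and Bounded Noise.

*Proof of Theorem 4.* Diagonalize the Hessian $A$. The controllability Gramian $\Sigma=\int_0^\infty e^{-At}Qe^{-At}dt$ has entries $Q_{ij}/(a_i+a_j)$. The supremum of $f$ over the points reachable at cost $s$ is $s\lambda_{\max}(A^{1/2}\Sigma A^{1/2})$. Hence

$$P=\lambda_{\max}(Q)/\lambda_{\max}(\Gamma\circ Q),$$

where $\circ$ denotes the entrywise product.

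The matrix $\Gamma$ is the Gram matrix of the functions $\sqrt{2a_i}\,e^{-a_it}$, so it is positive semidefinite. Normalize $\lambda=1$. Then $Q\succeq qq'$ for a top unit eigenvector $q$. With $\mu_i=q_i^2$, the Schur product theorem gives

$$\lambda_{\max}(\Gamma\circ Q)\ge q\cdot(\Gamma\circ qq')q=\mu\cdot\Gamma\mu.$$

Conversely, a minimizing $\mu$ satisfies $(\Gamma\mu)_i=\mu\cdot\Gamma\mu$ on its support. Then $q_i=\sqrt{\mu_i}$ is the Perron vector of $\Gamma\circ qq'$ on that support, and equality holds for $Q=qq'$. This proves (3.3). Its right side is the maximum diversity of $\Gamma$ in the sense of Leinster and Meckes (2016).

Since $\mu\cdot\Gamma\mu\ge\sum\mu_i^2\ge1/r$, we have $P\le r$.

Next put $\Lambda=\log\kappa$ and $k(t)=\operatorname{sech}(t/2)$, so that $\Gamma_{ij}=k(\log a_i-\log a_j)$. We may assume that $\log a_i\in[0,\Lambda]$. We have $\int k=2\pi$ and, for $t\ge0$,

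$$\int_t^\infty k=2\arcsin k(t)\le\pi k(t).$$

Let $\nu$ be Lebesgue measure on $[0,\Lambda]$ plus an atom of mass $\pi$ at each end. On $[0,\Lambda]$,

$$2\pi\le(k*\nu)(t)\le2\pi+\pi k(t)+\pi k(\Lambda-t).$$

Thus $\int k*\nu\,d\nu\le2\pi\Lambda+C$. The Schwarz inequality for the positive semidefinite kernel $k$ now gives $4\pi^2\le(\mu\cdot\Gamma\mu)(2\pi\Lambda+C)$. This completes the upper bound in (3.4).

For the lower bound, space the $\log a_i$ equally over $[0,\Lambda]$ and take $\mu$ uniform. Each row sum of $\Gamma$ is at most $1+2\pi(r-1)/\Lambda$. Hence $\mu\cdot\Gamma\mu\le1/r+2\pi/\Lambda$. ∎

*Proof of Theorem 5.* Put $L_\gamma(v)=\gamma^{-2}L(\gamma v)$ and $L_0(v)=\frac12v\cdot Q^{-1}v$. A change of time shows that $S_G^\gamma/\gamma$ is (2.3) for $f$ and $h$, with $L_\gamma$ in place of $L$. By (3.5) and convex duality, $L_\gamma/L_0\to1$ uniformly on bounded subsets of $R^r\setminus\{0\}$. It remains to reduce to bounded controls.

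Stop each path when it first reaches the level, so that $|\nabla f|\le B$ along it, for a fixed $B$. Given $R$, slow the path down by the factor $b=\min(1,R/|v|)$. Since $\Pi_G(x,\cdot)$ is positively homogeneous, the slowed path solves (2.2) with the control $\tilde v=bv+(1-b)\nabla f$, and $|\tilde v|\le R+B$. By convexity, its cost per unit of the old time is

$$L_\gamma(\tilde v)/b\le L_\gamma(v)+(b^{-1}-1)L_\gamma(\nabla f).$$

There is a constant $C_Q$, depending only on $Q$, such that for all sufficiently small $\gamma\ge0$ we have $L_\gamma(\nabla f)\le C_QB^2$, and $L_\gamma(v)\ge R|v|/C_Q$ when $|v|\ge R$. So the cost grows by a factor of at most $1+(C_QB/R)^2$. Let $\gamma\to0$ and then $R\to\infty$ to obtain the limit.

For the last assertion, replace a singular $Q$ by $Q+\delta^2I$. The controls become $Q^{1/2}u+\delta\tilde u$, with cost $\frac12\int(|u|^2+|\tilde u|^2)$. By strong convexity, deleting $\tilde u$ moves the unconstrained path by at most $\delta\|\tilde u\|_2/\sqrt{2m}$, uniformly in time. Hence, for $h'>h$ and small $\delta$, the unconstrained exponent for $(Q+\delta^2I,h')$ is at least that for $(Q,h)$. Let $\delta\to0$ and $h'\downarrow h$ in the formula $P=\lambda S/(2h)$. ∎
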